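# Adequacy radii for stepped-wedge trials with arbitrary allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The adequacy radius measures how much an intervention effect may vary with exposure time before a constant-effect analysis gives misleading inference. Halkiewicz and Alexeev proved that it falls with the within-cluster correlation and rises with the wait-list share, assuming equal steps and exchangeable correlation. We show that the first conclusion holds for every allocation except the parallel design, whose radius is infinite. The second can fail. We give a necessary and sufficient condition on the rollout for a larger wait-list to improve both the radius and the bias under every monotone effect curve, at every correlation. All log-concave rollout curves satisfy it. For equal steps we also extend the wait-list result to decaying correlation.

We then prove both parts of the same authors' reallocation-ceiling conjecture. In its range of correlations, a complete design at least as precise as the balanced wedge has radius below 0.156. Without the precision constraint, and with $T\ge4$ periods, the supremum is approached only when the share of the last step tends to one. This supremum is unbounded in $T$ and grows like $0.2329\,(3T/16)^{1/6}$.

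## 1 Introduction

Stepped-wedge trials introduce an intervention to clusters at staggered, randomised times. They are usually analysed with period effects and one treatment coefficient (Hussey and Hughes, 2007). When the effect changes with time since crossover, this immediate-treatment (IT) estimator weights the exposure-specific effects unequally, and it can be badly biased for their mean, the time-averaged treatment effect (TATE). Kenny et al. (2022) computed the weights for the balanced wedge. Lee et al. (2025) and Wang et al. (2025) treated calendar-time and anticipation effects, and Chen et al. (2026) gave a matrix formula for general designs.

Halkiewicz and Alexeev (2026), cited below as HA, summarise the weights by an *adequacy radius*, a version of the diagnostic of Halkiewicz (2026). Their Theorem 4 concerns a balanced wedge with a wait-listed arm under exchangeable correlation. It shows that the radius increases strictly with the wait-list share, decreases strictly with the correlation, and stays bounded. The proof evaluates polynomial sums that are available because the steps are equal. The hybrid designs that HA recommend have unequal steps, and they study these, and decaying correlation, numerically. The limits of reallocation within complete designs are left as their Conjecture 1.

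We prove the following.

1. *Correlation lowers the radius in every design* other than the parallel design (Theorem 1). The same ordering holds for the bias under each monotone effect curve, and for the worst-case bias over each permutation-invariant class of curves.
2. *The rollout curve determines whether a wait-list helps.* A larger wait-list improves all these criteria, at all correlations, exactly when the rollout satisfies explicit inequalities that do not involve the correlation (Theorem 2). For some rollouts a wait-list lowers the radius.
3. *With equal steps, exchangeability is unnecessary.* The wait-list result holds whenever the working precision matrix has nonpositive off-diagonal entries and nonnegative row sums (Theorem 3).
4. *The reallocation-ceiling conjecture is true.* Its constant 0.16 can be lowered to 0.156 (Theorem 4). We also identify the unconstrained supremum and its growth in $T$, with the leading constant (Theorem 5).

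The tools have precedents. Splitting a two-way fixed-effects (TWFE) estimator over pairs of adoption cohorts is due to Goodman-Bacon (2021), and Ishimaru (2021) splits it over pairs of periods. The quadratic form of the information in the allocation underlies the optimal designs of Lawrie et al. (2015) and Girling and Hemming (2016). We also use standard facts about majorisation (Marshall et al., 2011) and inverse M-matrices (Dellacherie et al., 2014).

Sections 2 and 3 fix notation, Sections 4–6 state the results, and Section 7 discusses them. All proofs are in Appendix A, and none relies on a computer calculation.

**Organising contribution.** Comparisons between two sequences and comparisons between two periods generate the same family of weight vectors. Its parameter is the correlation in the first case and the share per step in the second. We prove one ordering for all mixtures from this family, and it replaces the closed forms used for balanced designs.

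## 2 Designs, model and estimands

### 2.1 Designs

There are $G$ clusters, each observed in periods $1,\dots,T$, where $T\ge3$. Put $L=T-1$. We index a sequence by its number $k\in\{0,\dots,L\}$ of treated periods, so that it starts treatment in period $T+1-k$. Thus $k=0$ is the wait-list, $k=1$ is the last step and $k=L$ is the first step. (HA index sequences by start period.)

A design is a probability vector $p=(p_0,\dots,p_L)$ of cluster shares with $0<p_L<1$. Shares are treated as continuous. A design is *complete* if $p_0=0$, *balanced* if $p_1=\dots=p_L$, and *parallel* if $p_0+p_L=1$.

### 2.2 Model and estimand

Let $X_k$ be the $T\times L$ matrix whose $(t,e)$ entry indicates that sequence $k$ has exposure time $e$ in period $t$. The treatment vector is $D_k=X_k\mathbf 1$. The vector of period means of cluster $c$, in sequence $k(c)$, is

$$Y_c=\lambda+X_{k(c)}\theta+\varepsilon_c .$$

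Here $\lambda$ contains the period effects, $\theta\in\mathbb R^L$ contains the exposure-time effects, and the $\varepsilon_c$ are independent with mean zero. The TATE is $\tau=u^\top\theta$, where $u=\mathbf 1/L$.

### 2.3 Analyses and exposure weights

Put $\bar D=\sum_kp_kD_k$. The generalised least squares IT estimator with working precision matrix $M$ is

$$\hat\beta=\frac{\sum_c(D_{k(c)}-\bar D)^\top MY_c}{\sum_c(D_{k(c)}-\bar D)^\top MD_{k(c)}} .$$

Hence $\mathbb E\hat\beta=W^\top\theta$, as in Chen et al. (2026, Theorem 1), where

$$W=\frac{N}{\mathcal I},\qquad N=\sum_kp_kX_k^\top M(D_k-\bar D),\qquad \mathcal I=\mathbf 1^\top N. \tag{1}$$

Except in Lemma 3(ii) and Section 5.2 we use the Hussey–Hughes covariance $I_T+\phi\mathbf 1\mathbf 1^\top$. Its inverse is

$$M=I_T-\gamma\mathbf 1\mathbf 1^\top,\qquad \gamma=\frac{\phi}{1+T\phi}\in\Big[0,\frac1T\Big].$$

The value $\phi=\infty$, or $\gamma=1/T$, gives TWFE. Under this covariance the IT variance is $1/(G\mathcal I)$.

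## 3 The adequacy radius

Define $\Gamma$ and the radius $\kappa^*$ by

$$\Gamma^2=L\|W-u\|^2=L\|W\|^2-1,\qquad \kappa^*=\kappa_0/\Gamma .$$

By the Cauchy–Schwarz inequality, $\Gamma$ is the largest bias per unit of root-mean-square variation in $\theta$. Following HA, take a trial with 80% planned power and require a nominal 95% interval to keep 90% coverage. Then $\kappa_0\approx0.2329$, and $\kappa^*$ is the tolerated variation as a fraction of the planned effect.

Our comparisons hold in a stronger sense than a comparison of radii.

**Definition 1 (Dominance).** A weight vector $W$ *dominates* $W'$ if:

- (a) $W$ has strictly larger radius than $W'$;
- (b) $|(W-u)^\top\theta|\le|(W'-u)^\top\theta|$ for every monotone $\theta$;
- (c) $\sup_{\theta\in\Theta}|(W-u)^\top\theta|\le\sup_{\theta\in\Theta}|(W'-u)^\top\theta|$ for every $\Theta\subset\mathbb R^L$ invariant under permutations of coordinates.

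For $x\in\mathbb R^L$ write $x_\bullet=\mathbf 1^\top x$ and $\tilde x=x/x_\bullet$. Write $x\succeq y$ if $x_\bullet=y_\bullet$ and $\sum_{e\le j}x_e\ge\sum_{e\le j}y_e$ for every $j$.

**Lemma 1 (Dominance along a ray).** *Let $y$ be nonincreasing with $y_\bullet=1$, and let $h\succeq0$ with $h\ne0$. If $0\le s<s'$, then $y+sh\succeq u$, and $y+sh$ dominates $y+s'h$.*

## 4 Arbitrary allocations

### 4.1 Pairs of sequences and pairs of periods

For $0\le i<k\le L$, put $d=k-i$ and define $R^{ik}(z)\in\mathbb R^L$ by

$$R^{ik}_e(z)=\mathbf 1\{e\le d\}-zd\,\mathbf 1\{i<e\le k\}.$$

Its entries sum to $d(1-zd)$. For any coefficients $C_{ik}$ we have $\sum_{i<k}C_{ik}R^{ik}(z)=a-zb$, where

$$a_e=\sum_{i<k}C_{ik}\mathbf 1\{e\le d\},\qquad b_e=\sum_{i<k}C_{ik}\,d\,\mathbf 1\{i<e\le k\}. \tag{2}$$

**Lemma 2 (Mixtures of pair vectors).** *Suppose that the $C_{ik}$ are nonnegative and not all zero. Then $\tilde a$ is nonincreasing and $\tilde a\succeq\tilde b$. Moreover $\tilde a\ne\tilde b$ unless $C$ is supported on a single pair $(0,k)$. For $0\le z<a_\bullet/b_\bullet$,*

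$$\frac{a-zb}{a_\bullet-zb_\bullet}=\tilde a+\frac{zb_\bullet}{a_\bullet-zb_\bullet}\,(\tilde a-\tilde b). \tag{3}$$

**Lemma 3 (Two decompositions).**

*(i) For every design under the Hussey–Hughes model,*

$$N=\sum_{i<k}p_ip_kR^{ik}(\gamma),\qquad \mathcal I=\sum_{i<k}p_ip_kc_{k-i},\qquad c_d=d(1-\gamma d)>0. \tag{4}$$

*(ii) For a balanced design with share $z$ per step and any symmetric $M$,*

$$N=z\sum_{i<k}C_{ik}R^{ik}(z),\qquad C_{ik}=-M_{i+1,k+1}+\mathbf 1\{i=0\}(M\mathbf 1)_{k+1}. \tag{5}$$

### 4.2 The effect of correlation

**Theorem 1 (Hussey–Hughes GLS, any design).** *Fix a design.*

*(i) For every $\phi\in[0,\infty]$ we have $W(\phi)\succeq u$. Thus $\mathbb E\hat\beta\le\tau$ for every nondecreasing effect curve.*

*(ii) If the design is not parallel and $0\le\phi<\phi'\le\infty$, then $W(\phi)$ dominates $W(\phi')$. In particular, the radius is strictly decreasing in $\phi$.*

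The exception is needed, since a parallel design has $W=u$ for every $\phi$ (Lee and Cheung, 2024; HA, Proposition 5).

## 5 Concurrent controls

### 5.1 Arbitrary rollouts under the Hussey–Hughes model

A *rollout* is a probability vector $\nu$ on $\{1,\dots,L\}$ with $0<\nu_L<1$. Adding a wait-list share $q\in[0,1)$ gives the design $p_0=q$, $p_k=(1-q)\nu_k$. Every non-parallel design arises in this way. Denote its weights by $W(q,\phi)$.

Let $K,K'$ be independent with law $\nu$, and put

$$S_e=\Pr(K\ge e),\qquad \mu=\mathbb EK=S_\bullet,$$

$$a_e=\Pr(K-K'\ge e),\qquad b_e=\operatorname{Cov}(K,\mathbf 1\{K\ge e\}),$$

$$A=a-\gamma b,\qquad B=(1-\gamma\mu)S-\gamma b .$$

The *rollout curve* $S_k$ is the fraction of rollout clusters under treatment in period $T+1-k$. It vanishes for $k>L$.

**Theorem 2 (Hussey–Hughes GLS, any rollout with wait-list).** *Fix a rollout $\nu$.*

*(i) The weights are*

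$$W(q,\phi)=\tilde B+s(q)(\tilde A-\tilde B),\qquad s(q)=\frac{(1-q)A_\bullet}{(1-q)A_\bullet+qB_\bullet},$$

*where $0<A_\bullet<B_\bullet$ and $\tilde A\ne\tilde B$.*

*(ii) The vector $W(q',\phi)$ dominates $W(q,\phi)$ for all $q<q'$ and all $\phi\in[0,\infty]$ if and only if*

$$\frac{\sum_{k=1}^LS_kS_{k+j}}{\sum_{k=1}^LS_k^2}\ \ge\ \frac{\sum_{k=1}^LS_{k+j}}{\sum_{k=1}^LS_k},\qquad j=1,\dots,L-1. \tag{6}$$

*(iii) Condition (6) holds if the rollout curve is log-concave, that is, if $S_{k+1}/S_k$ is nonincreasing in $k\le L$.*

*(iv) Under (6), for all $q$ and $\phi$,*

$$\Gamma^2>\frac{L\sum_kS_k^2}{\mu^2}-1>0 .$$

*The bound is approached at $\phi=0$ as $q\to1$.*

*(v) For any rollout and fixed $\phi$, let $s^*=\tilde B^\top(\tilde B-\tilde A)/\|\tilde A-\tilde B\|^2$. The radius is strictly increasing in $q$ where $s(q)>s^*$ and strictly decreasing where $s(q)<s^*$. It therefore increases throughout $[0,1)$ if and only if $s^*\le0$. For every $T\ge5$ and every $\phi$, some rollout has $s^*>0$.*

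Log-concavity means that the percentage growth in the number of treated clusters never rises from one period to the next. Since $S_{k+1}/S_k=1-\nu_k/S_k$, it holds whenever no step is larger than the one before it.

For equal steps, $S_k=(T-k)/L$ and the bound in (iv) is $(T-2)/(3T)$. Theorems 1 and 2 therefore contain the monotonicity statements and the bound of HA's Theorem 4. They also cover HA's capacity-constrained rollouts, which start $(6,6,1,0)$, $(6,6,2,6)$, $(6,6,0,6)$ or $(6,6,1,3)$ clusters in periods 2–5. Each satisfies (6) by direct substitution.

A wait-list can be harmful at every size. Take $T=4$ and $\phi=0$, and start clusters in periods 2, 3 and 4 in the proportions $1:1:8$. Then $\tilde A=(17,8,0)/25$ and $\tilde B=(10,2,1)/13$. Since $\tilde A^\top\tilde B=186/325$ exceeds $\|\tilde A\|^2=353/625$, we have $s^*>1$. The radius falls strictly from 0.279 at $q=0$ towards 0.251. Here the added controls are compared mainly with clusters that reach only exposure 1.

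### 5.2 Balanced rollouts under other correlation structures

Call a symmetric matrix *admissible* if its diagonal entries are positive, its off-diagonal entries are nonpositive and its row sums are nonnegative.

**Theorem 3 (General working covariance, balanced wedge with wait-list).** *Let $M$ be admissible, and define $a,b$ by (2) with the coefficients in (5). The balanced design with wait-list share $q\in[0,1)$ has weights (3) with $z=(1-q)/L$. If $q<q'$, then $W(q')$ dominates $W(q)$. As $q\to1$, the radius increases strictly to the finite limit $\kappa_0(L\|\tilde a\|^2-1)^{-1/2}$.*

**Proposition 1 (Decaying correlation).** *Let*

$$V=\Delta+\phi_1\big(r^{|s-t|}\big)_{s,t}+\phi_2\mathbf 1\mathbf 1^\top,$$

*where $\Delta$ is diagonal with positive diagonal entries, $0\le r<1$ and $\phi_1,\phi_2\ge0$. Then $V^{-1}$ is admissible, and so is its fixed-effects limit as $\phi_2\to\infty$.*

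This covers the exponential-decay model of Kasza et al. (2019), with or without a permanent cluster effect. It also allows sample sizes to vary by period.

Some restriction on $M$ is necessary. For $T=3$ and $M=\operatorname{diag}\big(1,\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\big)$, formula (5) gives $N_1-N_2=2zq$. The radius is then infinite without a wait-list and finite with one.

## 6 Complete designs

Conjecture 1 of HA makes two claims about complete designs with $\phi\ge2$. The first is that $\kappa^*\le0.16$ whenever the IT variance is at most that of the balanced wedge. The second is that the unconstrained supremum of $\kappa^*$ is approached as $p_1\to1$.

### 6.1 Reallocation without loss of precision

**Theorem 4 (Reallocation ceiling).** *Let $T\ge3$ and $2\le\phi\le\infty$. Every complete design whose IT variance is at most that of the balanced complete wedge has $\Gamma>3/2$. Hence $\kappa^*<0.156$.*

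The integer searches of HA reach 0.150, so the constant has little room for improvement.

### 6.2 Reallocation at any variance

When $T=3$, all complete designs have the same weights by (4), and the second claim is immediate. For larger $T$, write $R^d=R^{1,d+1}(\gamma)$ for the comparison of the last step with sequence $d+1$. Let $W^\circ$ be the point of least Euclidean norm in the convex hull of $R^1/c_1,\dots,R^{L-1}/c_{L-1}$, and put $\Gamma_\circ^2=L\|W^\circ\|^2-1$.

**Theorem 5 (Supremum over complete designs).** *Let $T\ge4$ and $0<\phi\le\infty$.*

*(i) The supremum of the radius over complete designs is $\kappa_0/\Gamma_\circ$.*

*(ii) It is not attained. Along every sequence of complete designs that approaches it, $p_1\to1$ and, for fixed $G$, the IT variance tends to infinity.*

*(iii) For fixed $\phi$, as $T\to\infty$,*

$$\Gamma_\circ^2=\Big(\frac{16}{3T}\Big)^{1/3}+O(T^{-2/3}),\qquad\text{so}\qquad \sup\kappa^*\sim\kappa_0\Big(\frac{3T}{16}\Big)^{1/6}.$$

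Part (i) reduces the search over allocations to a convex quadratic programme. Part (iii) shows that completeness alone does not bound the radius uniformly in $T$. The precision constraint in Theorem 4 is therefore essential.

## 7 Discussion

### 7.1 Implications for design and analysis plans

For any allocation, the radius at the largest plausible $\phi$ is a lower bound for all smaller values. The benefit of a wait-list can be checked from the rollout schedule through (6), without an estimate of the correlation. For $\phi\ge2$, rearranging the steps of a complete wedge cannot raise the radius to 0.156 without losing precision.

### 7.2 Relation to existing work

The weights, the radius and the two balanced monotonicity statements come from Kenny et al. (2022) and HA. Lee et al. (2025) observed that working independence often gives less bias for the TATE than an exchangeable working model. Theorem 1 shows that it never gives more, for any allocation and any monotone effect curve. The decompositions in Lemma 3 adapt known ideas. The new content is the ordering drawn from them, the characterisation (6), and the solution of the reallocation problem.

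### 7.3 Limitations

Theorems 2 and 3 relax different assumptions, and we do not treat unequal steps and decaying correlation together. The working covariance is fixed and common to all clusters. The constant in Theorem 4 is not claimed to be optimal. The precision of analyses that fit a separate effect for each exposure time is not addressed.

### 7.4 Conclusion

Exchangeable correlation reduces the tolerance of the IT analysis in every non-parallel design. A wait-list increases it for every log-concave rollout, but not for every rollout. Within complete designs, a large radius requires a loss of precision when $\phi\ge2$.

## Appendix A. Proofs

We use Chebyshev's association inequality: two functions of one random variable that are monotone in the same direction have nonnegative covariance.

**Proof of Lemma 1.** If $x_\bullet=0$, summation by parts gives

$$x^\top\theta=\sum_{j<L}\Big(\sum_{e\le j}x_e\Big)(\theta_j-\theta_{j+1}). \tag{7}$$

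Hence $h^\top y\ge0$, and $\|y+sh\|^2$ is strictly increasing in $s\ge0$. This gives (a).

Since $y$ is nonincreasing, $y\succeq u$, and so $y+sh\succeq u$. For monotone $\theta$, (7) shows that $(y-u)^\top\theta$ and $h^\top\theta$ are both nonnegative or both nonpositive. This gives (b).

The $j$ largest entries of $y+s'h$ sum to at least its first $j$ entries, and hence to at least the $j$ largest entries of $y$. Thus $y+s'h$ majorises $y$, which is equivalent to $y$ being a convex combination of permutations of $y+s'h$ (Marshall et al., 2011). Then $y+sh$ is also such a combination. The supremum in (c) is convex and permutation-invariant as a function of the weights, so (c) follows. ∎

**Proof of Lemma 2.** The monotonicity of $a$ and identity (3) are immediate. Draw a pair $(i,k)$ with probability proportional to $C_{ik}d$. Put $g_j(d)=(d-j)_+/d$, which is nondecreasing in $d$. The interval $(i,k]$ contains at least $(d-j)_+$ integers greater than $j$. By Chebyshev's inequality,

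$$\sum_{e>j}\tilde b_e\ \ge\ \frac{\mathbb E\{d\,g_j(d)\}}{\mathbb Ed}\ \ge\ \mathbb Eg_j(d)=\sum_{e>j}\tilde a_e .$$

So $\tilde a\succeq\tilde b$. Finally,

$$\sum_ee(\tilde b_e-\tilde a_e)=\frac{\mathbb E(id)+\tfrac12\operatorname{Var}(d)}{\mathbb Ed},$$

which vanishes only if $i=0$ and $d$ is constant. ∎

**Proof of Lemma 3.** (i) Symmetrising (1) gives

$$N=\sum_{i<k}p_ip_k(X_k-X_i)^\top M(D_k-D_i).$$

The vector $D_k-D_i$ indicates the $d$ periods in which sequence $k$ has exposures $1,\dots,d$ and sequence $i$ is untreated. Hence $(X_k-X_i)^\top(D_k-D_i)$ has entries $\mathbf 1\{e\le d\}$. Also $(X_k-X_i)^\top\mathbf 1$ has entries $\mathbf 1\{i<e\le k\}$. Substituting $M=I_T-\gamma\mathbf 1\mathbf 1^\top$ gives (4), and $c_d>0$ because $\gamma d\le L/T$.

(ii) For any vectors $x,y$,

$$x^\top My=\sum_t(M\mathbf 1)_tx_ty_t-\sum_{s<t}M_{st}(x_t-x_s)(y_t-y_s).$$

When $x_1=y_1=0$, this equals $\sum_{i<k}C_{ik}(x_{k+1}-x_{i+1})(y_{k+1}-y_{i+1})$.

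Now choose a cluster at random, with treatment indicators $D(t)$ and exposure indicators $X(t,e)$. Its start period equals each of $2,\dots,T$ with probability $z$. Since period 1 is untreated,

$$N_e=\sum_{i<k}C_{ik}\operatorname{Cov}\{D(k+1)-D(i+1),\ X(k+1,e)-X(i+1,e)\}.$$

The first difference has mean $zd$, the second has mean $z\mathbf 1\{i<e\le k\}$, and their product has mean $z\mathbf 1\{e\le d\}$. The covariance is therefore $zR_e^{ik}(z)$. ∎

**Proof of Theorem 1.** For a parallel design, (4) gives $W=u$. Otherwise $C_{ik}=p_ip_k$ is not supported on a single pair $(0,k)$, because $p_L>0$. By Lemmas 2 and 3, $W$ equals (3) with $z=\gamma$ and $\tilde a\ne\tilde b$. The coefficient of $\tilde a-\tilde b$ is nonnegative and strictly increasing in $\gamma$, hence in $\phi$. Lemma 1 and (7) give both parts. ∎

**Proof of Theorem 2.** (i) The vectors $a,b$ are those of (2) with $C_{ik}=\nu_i\nu_k$ for $i\ge1$ and $C_{0k}=0$. In (4), pairs of rollout sequences therefore contribute $(1-q)^2A$, and $A_\bullet>0$. Pairs that include the wait-list contribute $q(1-q)B$, because

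$$\sum_{k\ge e}\nu_k(1-\gamma k)=S_e-\gamma(b_e+\mu S_e)=B_e .$$

This gives the formula for $W$. It also shows that $B$ is positive and nonincreasing. Since $A_L=-\gamma b_L\le0$, we have $\tilde A\ne\tilde B$.

Counting the integers $k$ with $K'<k\le K-j$ gives, for $j\ge0$,

$$\sum_{e>j}a_e=\mathbb E(K-K'-j)_+=\sum_{k=1}^L(1-S_k)S_{k+j}. \tag{8}$$

In particular $a_\bullet=\mu-\sum_kS_k^2$. Therefore

$$B_\bullet-A_\bullet=\sum_kS_k^2-\gamma\mu^2\ge\mu^2(1/L-\gamma)>0 .$$

(ii) By (8), the relation $\tilde a\succeq\tilde S$ says that for each $j$

$$\frac{\sum_kS_{k+j}-\sum_kS_kS_{k+j}}{\mu-\sum_kS_k^2}\le\frac{\sum_kS_{k+j}}{\mu}.$$

This rearranges to (6). Next, the definitions of $A$ and $B$ give

$$\tilde A-\tilde b=\Big(1+\frac{\gamma b_\bullet}{A_\bullet}\Big)(\tilde a-\tilde b),\qquad \tilde B-\tilde b=\Big(1+\frac{\gamma b_\bullet}{B_\bullet}\Big)(\tilde S-\tilde b).$$

Subtracting,

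$$\tilde A-\tilde B=\Big(1+\frac{\gamma b_\bullet}{B_\bullet}\Big)(\tilde a-\tilde S)+\gamma b_\bullet\Big(\frac1{A_\bullet}-\frac1{B_\bullet}\Big)(\tilde a-\tilde b).$$

The second term is $\succeq0$ by Lemma 2 and part (i). Under (6), so is the first. Since $s(q)$ is strictly decreasing, Lemma 1 with $y=\tilde B$ and $h=\tilde A-\tilde B$ gives dominance for every $\phi$.

Conversely, take $\phi=0$, so that $\tilde A=\tilde a$ and $\tilde B=\tilde S$. For the monotone curve $\theta_e=\mathbf 1\{e\le j\}$, Theorem 1(i) shows that the absolute bias is $\sum_{e\le j}(W_e-u_e)$. If this is nonincreasing in $q$ for every $j$, part (i) gives $\tilde a\succeq\tilde S$, which is (6).

(iii) Under log-concavity both $S_k$ and $S_{k+j}/S_k$ are nonincreasing in $k\le L$. Chebyshev's inequality with probabilities $S_k/\mu$ gives (6).

(iv) By Theorem 1 it suffices to take $\phi=0$. Then $W=\tilde S+s(q)(\tilde a-\tilde S)$, where $s(q)>0$ and $s(q)\to0$ as $q\to1$. Lemma 1 gives the bound and its sharpness. The bound is positive because $S_L<S_1$.

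(v) By (i), $\|W\|^2$ is a strictly convex quadratic in $s(q)$ with minimum at $s^*$, and $s(q)$ decreases through $(0,1]$. This proves the first two assertions.

For the last, put $\nu_1=1-\epsilon$ and $\nu_L=\epsilon$. Then $\tilde A=R^{1L}(\gamma)/c_{L-1}$, while $\tilde B\to(1,0,\dots,0)$ as $\epsilon\to0$. Hence $\tilde B^\top(\tilde B-\tilde A)\to1-1/c_{L-1}$. This is positive for $T\ge5$, because $c_{L-1}\ge2(T-2)/T>1$. ∎

**Proof of Theorem 3.** The coefficients in (5) are nonnegative. For $k\ge1$, their sum over the pairs that have $k$ as an endpoint is $M_{k+1,k+1}>0$. So some pair with endpoint 1, and some pair with endpoint $L$, has a positive coefficient. As $L\ge2$, the support is not a single pair $(0,k)$.

A pair with endpoint 1 has $d<L$. Consequently $a$ is not constant, and $a_\bullet-zb_\bullet=\sum C_{ik}d(1-zd)>0$ for $0\le z\le1/L$. Lemmas 1–3 now apply with $z=(1-q)/L$. As $q\to1$, the weights tend to $\tilde a\ne u$. ∎

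**Proof of Proposition 1.** The inverse of $(r^{|s-t|})$ is $(1-r^2)^{-1}$ times a tridiagonal matrix with diagonal $(1,1+r^2,\dots,1+r^2,1)$ and off-diagonal entries $-r$. It is therefore admissible, as is $\Delta^{-1}$. It remains to check two operations on a positive definite $V$ whose inverse $M$ is admissible.

First, $M+\Delta^{-1}$ is strictly diagonally dominant with nonpositive off-diagonal entries. Its inverse $H$ is therefore entrywise nonnegative, by the Neumann series. The identities

$$(V+\Delta)^{-1}=\Delta^{-1}-\Delta^{-1}H\Delta^{-1}=\Delta^{-1}HM$$

give the required signs of the off-diagonal entries and of the row sums.

Second, with $\rho=M\mathbf 1\ge0$,

$$(V+\phi_2\mathbf 1\mathbf 1^\top)^{-1}=M-\frac{\phi_2\rho\rho^\top}{1+\phi_2\mathbf 1^\top\rho}.$$

This has nonpositive off-diagonal entries and row sums $\rho/(1+\phi_2\mathbf 1^\top\rho)$. Both sign conditions persist as $\phi_2\to\infty$. The limit has quadratic form $\min_t(x-t\mathbf 1)^\top M(x-t\mathbf 1)$, so its diagonal is positive. ∎

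**Proof of Theorem 4.** If $T=3$, then $W=(1,-\gamma)/(1-\gamma)$ with $\gamma\ge2/7$, so $\Gamma\ge9/5$. Assume from now on that $L\ge3$. We show that the linear effect curve alone has enough bias.

*Step 1: coordinates.* Let $K$ have law $p$, and put $U=K-T/2$. For $j=1,\dots,L-1$ define

$$F_j=\Pr(K\le j),\quad x_j=j-\frac L2,\quad y_j=F_j-\frac12-\gamma x_j,\quad P_j=3x_j^2-\frac{L(L-2)}4 .$$

The vectors $\mathbf 1,x,P\in\mathbb R^{L-1}$ are orthogonal, with

$$\xi:=\|x\|^2=\frac{L(L-1)(L-2)}{12},\qquad \|P\|^2=\tfrac35\,\xi\,\{(L-1)^2-4\}.$$

Put $m_0=\mathbf 1^\top y$, $m_1=x^\top y$, $m_2=P^\top y$ and $\sigma_0=(L-1)^2/4-2\gamma\xi$. Apply the identity

$$\mathbb Ef(U)=f\big(\tfrac{L-1}2\big)-\sum_jF_j\big\{f(x_j+\tfrac12)-f(x_j-\tfrac12)\big\}$$

to the first three powers. This gives

$$\mathbb EU=-m_0,\qquad \mathbb EU^2=\sigma_0-2m_1,\qquad \mathbb EU^3=-\tfrac14(L-1)^2m_0-m_2. \tag{9}$$

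By (4) and (9),

$$\mathcal I=\sum_jF_j(1-F_j)-\gamma\operatorname{Var}U=\Big\{\frac{L-1}4-\gamma^2\xi-\gamma\sigma_0\Big\}-\big(\|y\|^2-\gamma m_0^2\big). \tag{10}$$

The second equality holds for every real $\gamma$. The balanced wedge has $y=(1/L-\gamma)x$.

*Step 2: reduction to $\phi=2$.* The information of $p$ minus that of the balanced wedge is affine in $\gamma$. At the formal value $\gamma=1/L$ it is nonpositive, by (10) and $m_0^2\le(L-1)\|y\|^2$. At the given $\gamma<1/L$ it is nonnegative by hypothesis. It is therefore nonnegative at every smaller $\gamma$.

So the hypothesis also holds at $\phi=2$, where $\Gamma$ is no larger by Theorem 1. We may thus take $\gamma=1/n$ with $n=L+3/2$.

The hypothesis now gives

$$n\mathcal I\ge\frac{(L^2-1)(L+3)}{12L}. \tag{11}$$

By (10) and Bessel's inequality it also gives

$$\frac{5m_0^2}{2n(L-1)}+\frac{m_1^2}{\xi}+\frac{m_2^2}{\|P\|^2}\le\varrho^2:=\frac{9\xi}{4L^2n^2}. \tag{12}$$

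When $L=3$ we have $P=0$ and $m_2=0$, and the third term is omitted.

*Step 3: the mean exposure.* Let $\bar e=\sum_eeW_e$. Since $2\sum_eeR_e^{ik}(\gamma)=c_d+\gamma d^2(n-i-k)$, we have $2\bar e-1=J/(n\mathcal I)$, where

$$J=\sum_{i<k}p_ip_k(k-i)^2(n-i-k)=\tfrac12\operatorname{Var}U-\operatorname{Cov}(U,U^2).$$

By (9),

$$J=\tfrac12\sigma_0-\tfrac12m_0^2+(2\gamma\xi m_0-m_1+m_2)+2m_0m_1 .$$

Put $\Lambda=2L(L-2)/(15n)$, so that $8\xi(L-1)/(5n)=(L-1)^2\Lambda$. By (12) and the Cauchy–Schwarz inequality,

$$2\gamma\xi m_0-m_1+m_2\le\varrho\sqrt\xi\,\Big[(L-1)^2\Lambda+1+\tfrac35\{(L-1)^2-4\}\Big]^{1/2}\le\varrho\sqrt\xi\,(L-1)\sqrt{\Lambda+\tfrac35}.$$

Again by (12),

$$2m_0m_1\le\varrho^2\sqrt{\frac{2n(L-1)\xi}5}=\varrho\sqrt\xi\,(L-1)\frac{3\sqrt\Lambda}{4L}.$$

Now $\varrho\sqrt\xi=(L-1)(L-2)/(8n)$ and $\sigma_0=(L-1)(2L^2+11L-9)/(24n)$. Therefore

$$J\le\frac{L-1}{48n}\big\{2L^2+11L-9+6(L-1)(L-2)H\big\},\qquad H=\sqrt{\Lambda+\tfrac35}+\frac{3\sqrt\Lambda}{4L}. \tag{13}$$

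*Step 4: a bound for all $L$.* We have $\Lambda=2L/15-7/15+7/(10n)$. As $n\ge9/2$, it follows that $\sqrt{\Lambda(\Lambda+3/5)}\le\Lambda+3/10\le2L/15$. Hence

$$H^2\le\frac{2L}{15}+\frac13+\frac7{10n}+\frac3{40L}\le\frac{2L}{15}+\frac13+0.16+\frac{(L-7.1)^2}{324}=\Big(\frac{2L+29}{36}\Big)^2 .$$

For the middle inequality, note that $7/(10n)+3/(40L)<0.15$ when $L\ge4$. When $L=3$ this sum is below $0.19$, while $0.16+4.1^2/324>0.21$.

Put $Q=(2L+3)(L+1)(L+3)=2L^3+11L^2+18L+9$. Combining the bound on $H$ with (11) and (13) gives

$$T-2\bar e\ \ge\ L-\frac{L(2L^3+35L^2-17L+4)}{12Q}=\frac{L(22L^3+97L^2+233L+104)}{12Q}.$$

The right side exceeds $\frac{13}{15}\{L-1/(2L)\}$. To see this, use $Q\{1-1/(2L^2)\}\le2L^3+11L^2+17L+\frac72$ and

$$5(22L^3+97L^2+233L+104)-52\big(2L^3+11L^2+17L+\tfrac72\big)=(L-7)(L-8)(6L+2)+(L^2-25L+226).$$

The first term on the right is nonnegative for integers $L\ge3$, and the second is positive.

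Since $13/15>\sqrt3/2$ and $L-1/(2L)>\sqrt{L^2-1}$, we obtain $T-2\bar e>\frac{\sqrt3}2\sqrt{L^2-1}$. On the other hand, by the Cauchy–Schwarz inequality,

$$T-2\bar e=\sum_e(W_e-u_e)(T-2e)\le\Gamma\sqrt{(L^2-1)/3}.$$

Hence $\Gamma>3/2$. ∎

**Proof of Theorem 5.** Put $n=1/\gamma\ge L+1$ and $w=W^\circ/\|W^\circ\|^2$. The optimality conditions for a point of least norm give

$$w=\sum_{d=1}^{L-1}x_dR^d,\qquad x_d\ge0,\qquad s_d:=w^\top R^d-c_d\ge0,\qquad x_ds_d=0,$$

with $x\ne0$. Steps 1–3 show that comparisons not involving the last step satisfy the strict inequality

$$w^\top R^{ik}(\gamma)>c_{k-i},\qquad 2\le i<k\le L. \tag{14}$$

*Step 1: identities.* From the definition of $R^d$,

$$w_1=\sum_dx_d,\qquad w_e=\sum_{d\ge e}(1-\gamma d)x_d-\gamma(e-1)x_{e-1}\quad(2\le e\le L). \tag{15}$$

Thus $w_e<w_1$ for $e\ge2$, and $w_L\le0$. Some entry is negative, namely $w_{d+1}$ for the last $d$ with $x_d>0$. For $2\le e\le L-1$,

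$$w_e-w_{e+1}=x_e-\gamma(e-1)x_{e-1}. \tag{16}$$

Define

$$v_e=1-w_e,\qquad f(d)=\sum_{e=2}^{d+1}w_e,\qquad Y_d=\sum_{e=2}^{d+1}v_e,\qquad Z_e=(n-e)v_e-Y_{e-1}.$$

Direct substitution gives

$$s_d=w_1-w_{d+1}-(1-\gamma d)Y_d, \tag{17}$$

$$n(s_e-s_{e-1})=ev_{e+1}-nv_e+Y_{e-1}=e(v_{e+1}-v_e)-Z_e. \tag{18}$$

In particular, $s_d=0$ implies $Y_d>0$.

*Step 2: the shape of $w$.* Call $e\in\{2,\dots,L-1\}$ a *descent* if $w_{e+1}<w_e$ and an *ascent* if $w_{e+1}>w_e$. Call it a *turn* if $s_{e-1}=0$ and $w_{e+1}\ge w_e$.

At a descent, (16) gives $x_e>0$. Hence $s_e=0$ and $Y_e>0$, and (18) gives $Z_e>0$. Also $v_e>0$. Indeed, if $v_e\le0$, then $Z_e>0$ forces $Y_{e-1}<0$, so $v_{e+1}>0$. The middle expression in (18) is then at least $Y_e>0$, which contradicts $s_e=0\le s_{e-1}$.

At an ascent, (16) gives $x_{e-1}>0$, so every ascent is a turn. At a turn, (18) gives $Z_e\le0$, with strict inequality at an ascent.

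No descent follows a turn. For if $i$ were the first descent after a turn $e$, then $v_e\ge\dots\ge v_i>0$. This would give $Z_i\le Z_e\le0$, whereas $Z_i>0$.

Suppose there is an ascent, and let $e_0$ be the first. We claim that

$$w_{e_0}<w_{e_0+1}\le\dots\le w_L\le0,\qquad 2e_0>L+2,\qquad f(L-1)>0. \tag{19}$$

The first assertion has just been shown, and it gives $v_{e_0}>1$. Since $Z_{e_0}<0$ and $v_2\le\dots\le v_{e_0}$,

$$(n-e_0)v_{e_0}<Y_{e_0-1}\le(e_0-1)v_{e_0}.$$

This gives the second assertion. As $e_0\le L-1$, it forces $L\ge5$ and $\gamma\le1/6$. Hence

$$\|W^\circ\|^2\le\Big\|\frac{R^3}{c_3}\Big\|^2=\frac{1+2(1-3\gamma)^2+9\gamma^2}{9(1-3\gamma)^2}\le\frac79 .$$

So $W_1^\circ<1$, and $f(L-1)=(1-W^\circ_1)/\|W^\circ\|^2>0$.

*Step 3: proof of (14).* Let $\psi(d)=f(d)/d$. We show that for $1\le d\le L-2$,

$$\psi(d+1)\le\psi(d),\quad\text{with strict inequality if }s_d=0. \tag{20}$$

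This amounts to comparing $w_{d+2}$ with $\psi(d)$. If there is an ascent $e_0\le d+1$, then (19) gives $w_{d+2}\le0$ and $f(d)\ge f(L-1)>0$, so the inequality is strict.

Otherwise $w_2\ge\dots\ge w_{d+2}$, and the weak inequality is clear. Suppose that equality holds and $s_d=0$. Then $w_2=\dots=w_{d+2}$ and $d+1$ is a turn. So $w_2=w_3$ is the least entry of $w$, which is negative. By (15), $x_1,x_2>0$, and therefore $s_1=s_2=0$. But (17) gives $s_1-s_2=(1-3\gamma)v_2>0$, because $\gamma\le1/4$. This contradiction proves (20).

Now let $d=k-i$ and $j=i-1\ge1$. Then

$$w^\top R^{ik}(\gamma)-c_d=s_d+\gamma d\,\{f(d)+f(j)-f(d+j)\}.$$

The term in braces equals $d\{\psi(d)-\psi(d+j)\}+j\{\psi(j)-\psi(d+j)\}$. By (20) it is nonnegative, and it is positive if $s_d=0$. This proves (14).

*Step 4: part (i).* By (4), the weights $W$ of a complete design are a convex combination of the vectors $R^{ik}(\gamma)/c_{k-i}$ with $i\ge1$. The coefficients are $\omega_{ik}=p_ip_kc_{k-i}/\mathcal I$. By (14) and $s_d\ge0$ we have $w^\top W\ge1$. Hence

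$$\|W\|^2-\|W^\circ\|^2=\|W-W^\circ\|^2+2\|W^\circ\|^2(w^\top W-1)\ge0. \tag{21}$$

Conversely, take $p_{d+1}=\epsilon x_d+\epsilon^2$ for $1\le d\le L-1$, and give the remaining share to $p_1$. Then $N=\epsilon w+O(\epsilon^2)$, so $W\to W^\circ$ as $\epsilon\to0$.

*Step 5: part (ii).* At least two of the $x_d$ are positive. If only $x_1$ were positive, then $e_0=2$ would be an ascent, contrary to (19). If only $x_d$ were positive for some $d\ge2$, then $w=c_dR^d/\|R^d\|^2$, with $\|R^d\|^2=d(1-\gamma d)^2+2\gamma d$. In that case (17) would give

$$s_{d-1}=\frac{\gamma d\,(c_d-2c_{d-1})}{\|R^d\|^2}<0,$$

because $c_d/c_{d-1}<d/(d-1)\le2$.

Consider a sequence of complete designs with $\|W\|\to\|W^\circ\|$. By (21), $W\to W^\circ$ and $w^\top W\to1$. By (14), $\omega_{ik}\to0$ whenever $i\ge2$. The vectors $R^d$ are linearly independent, since their last nonzero entries occupy different positions. So $\omega_{1l}$ has a positive limit for at least two values of $l$.

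Given $j\ge2$, choose such an $l\ne j$. Then

$$\frac{p_j}{p_1}\cdot\frac{c_{|j-l|}}{c_{l-1}}=\frac{\omega_{\min(j,l),\max(j,l)}}{\omega_{1l}}\to0 .$$

Thus $p_1\to1$ and $\mathcal I\to0$. A constant sequence cannot have this property, so the supremum is not attained.

*Step 6: part (iii).* Here $n=T+1/\phi=L+O(1)$. Put

$$h=(2n^2/3)^{1/3},\qquad \alpha=h^2/n,\qquad g(t)=(1-h^2/t^2)_+\quad(t>0).$$

Then $\alpha=2n/(3h)$ and $\alpha^2=2h/3$. Take $T$ large enough that $n-L\le h\le n$ and $\alpha\ge2$. Integration gives

$$\int_0^ng=n-2h+O(n^{1/3}),\qquad \alpha^2+\int_0^ng^2=n-2h+O(n^{1/3}). \tag{22}$$

We bound $\|W^\circ\|^{-2}$ from both sides.

For the upper bound, define $w'_1=1+\alpha$ and $w'_{d+1}=\int_{n-d}^{n-d+1}g\le1$. Since $1-g(t)\le h^2/t^2$,

$$(1-\gamma d)\sum_{e=2}^{d+1}(1-w_e')\le\frac{n-d}n\cdot\frac{h^2}{n-d}=\alpha .$$

Identity (17) holds for any vector in place of $w$, so $w'^\top R^d\ge c_d$ for all $d$. Hence $w'^\top W^\circ\ge1$. By the Cauchy–Schwarz and Jensen inequalities,

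$$\|W^\circ\|^{-2}\le\|w'\|^2\le(1+\alpha)^2+\int_0^ng^2 .$$

For the lower bound, let $w''=\sum_dx''_dR^d$, where

$$x''_d=\frac{n\{g(n-d)-g(n-d-1)\}}{n-d},\qquad 0\le x''_d\le n\int_{n-d-1}^{n-d}\frac{g'(t)}t\,dt .$$

We have $g'(t)/t=2h^2t^{-4}\mathbf 1\{t>h\}$. Therefore $\sum_dx''_d\le\alpha$ and $x''_d\le2/\alpha\le1$. By (15), $0\le w''_1\le\alpha$ and $w''_e=g(n-e)-\gamma(e-1)x''_{e-1}$ for $e\ge2$. It follows that

$$\|w''\|^2\le\alpha^2+\alpha+\int_0^ng^2,\qquad w''_\bullet=\sum_{e=1}^{L-1}g(n-e)\ge\int_0^ng-1 .$$

The vector $w''/w''_\bullet$ belongs to the convex hull that defines $W^\circ$, so $\|W^\circ\|^{-2}\ge(w''_\bullet)^2/\|w''\|^2$.

By (22), the two bounds give $\|W^\circ\|^{-2}=n-2h+O(n^{1/3})$. Hence

$$\Gamma_\circ^2=\frac{L}{n-2h+O(n^{1/3})}-1=\frac{2h}n+O(n^{-2/3})=\Big(\frac{16}{3T}\Big)^{1/3}+O(T^{-2/3}).\qquad ∎$$
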